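\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{On Limit Laws and the Law of the Iterated Logarithm for $\Lambda$-Coalescents Coming Down from Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of blocks $N_t$ of a $\Lambda$-coalescent that comes down from infinity is asymptotic to a deterministic speed as $t\to0$. Its fluctuations have been described when $\Lambda$ has an atom at $0$, or a density that behaves like a power near $0$. We treat every $\Lambda$-coalescent that comes down from infinity. We prove that $N_t$ has a nondegenerate limit law under some affine normalization if and only if $\Lambda([0,y])$ is regularly varying at $0$. The limit is then stable or normal. Without any regularity assumption, we obtain an exact law of the iterated logarithm for the upper fluctuations of $N_t$. The proofs compare $N$ with a Poisson stochastic integral, and the key error bound is stated in terms of the realized quadratic variation. As an application, the self-normalized number of blocks is asymptotically standard normal if and only if $\Lambda([0,y])$ is slowly varying.
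\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\Lambda$ be a probability measure on $[0,1]$ with $\Lambda(\{1\})=0$. In the $\Lambda$-coalescent of Pitman \cite{p} and Sagitov \cite{s}, any given $k$ out of $b$ blocks merge at rate $\int y^{k-2}(1-y)^{b-k}\Lambda(dy)$. Start it from the partition of $\mathbb N$ into singletons, and let $N_t$ be the number of blocks at time $t$. Put
\[
\psi_y(q)=\frac{(1-y)^q-1+qy}{y^2},\qquad \psi_0(q)=\frac{q(q-1)}2,\qquad \Psi(q)=\int\psi_y(q)\Lambda(dy).
\]
By Schweinsberg \cite{sch}, the coalescent comes down from infinity, that is, $N_t<\infty$ for all $t>0$, if and only if
\begin{equation}\label{cdi}
F(q):=\int_q^\infty\frac{dx}{\Psi(x)}<\infty,\qquad q>1.
\end{equation}
\emph{We assume $\Lambda(\{1\})=0$ and \eqref{cdi} throughout the paper.} Define the speed $v_t$ by $F(v_t)=t$. The first-order behaviour of $N$ is known for all such $\Lambda$.

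\begin{theorem}[Berestycki, Berestycki and Limic \cite{bbl}]\label{bbl}
Almost surely, $N_t/v_t\to1$ as $t\to0$.
\end{theorem}

For Kingman's coalescent, $\Lambda=\delta_0$, Griffiths \cite{gr} proved that $N_t$ is asymptotically normal. The following theorem goes further, and it also has a functional form. Lin and Mallein \cite{lm} gave another approach for Beta coalescents.

\begin{theorem}[Limic and Talarczyk \cite{lt1,lt2}]\label{lt}
Let $t\to0$. If $\Lambda(\{0\})>0$, then $t^{-1/2}(N_t/v_t-1)$ converges to a normal law. If $\Lambda$ has a density near $0$ that is asymptotic to a positive multiple of $y^{1-\alpha}$, with $1<\alpha<2$, then $t^{-1/\alpha}(N_t/v_t-1)$ converges to a totally skewed $\alpha$-stable law.
\end{theorem}

Limic and Talarczyk \cite[Section 1.1]{lt1} ask whether the distance from $N_t/v_t$ to $1$ can be measured in a universal way. A candidate for such a measure comes from the theory of self-normalized martingales. To describe it we recall the Poisson construction of $N$; see \cite{p,lt2}.

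For $y>0$, let $K_y$ be $y^{-2}$ times the law of a random set $B\subset\mathbb N$ that contains each integer independently with probability $y$. Let $K_0$ be the counting measure on two-point sets. We write $K_y(h)=\int h\,dK_y$. Let $\mu$ be a Poisson random measure with compensator
\[
\nu(ds,dy,dB)=ds\,\Lambda(dy)\,K_y(dB).
\]
As in \cite{js}, $G*\mu_t$ denotes the integral of $G$ against $\mu$ over $\{0<s\le t\}$. Rank the blocks by their least elements. At an atom $(s,y,B)$ of $\mu$, the blocks with ranks in $B$ merge. Thus $N$ decreases by $f_{N_{s-}}(B)$, where
\[
f_k(B)=\big(|B\cap\{1,\dots,k\}|-1\big)^+,\qquad K_y(f_k)=\psi_y(k).
\]
The martingale that drives $N/v$ is $\bar M=(f_{N_-}/v)*(\mu-\nu)$. It satisfies an inequality of the type introduced by de la Pe\~na \cite{d}.

\begin{theorem}[Liu, Ulyanov and Wang \cite{luw}]\label{luw}
Let $\Lambda(\{0\})=0$. For $x,r>0$,
\[
\PP\Big(\bar M_t\ge x,\ \sum_{s\le t}|\Delta\bar M_s|^2\le r\ \text{for some }t>0\Big)\le\Big(1+\frac xr\Big)^re^{-x}.
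\]
\end{theorem}

Theorem \ref{luw} needs no regularity of $\Lambda$, because it measures a martingale against its own jumps. However, it is a statement about $\bar M$ and does not describe $N_t-v_t$. We show that the same kind of normalization works for $N$ itself. Put $w_k=f_k/\Psi(k)$ and $n_s=\lceil v_s\rceil$, and define
\begin{equation}\label{M}
W(s,B)=w_{n_s}(B),\qquad M_t=W*(\mu-\nu)_t=W*\mu_t-t,\qquad [M]_t=W^2*\mu_t .
\end{equation}
The martingale $M$ has independent increments and positive jumps. Theorem \ref{T1} shows that $-N_t/\Psi(v_t)$ equals $M_t$ up to a deterministic shift and an error of order $t^{1/8}[M]_t^{1/2}$ in probability, uniformly in $\Lambda$. We then answer three questions.
\begin{enumerate}
\item \emph{When does $N_t$ have a nondegenerate limit law under some affine normalization?} Exactly when $\Lambda([0,y])$ is regularly varying at $0$ (Theorem \ref{T2}). Besides the laws in Theorem \ref{lt}, this gives $1$-stable limits, and normal limits without an atom at $0$.
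\item \emph{How far above $v_t$ does $N_t$ go?} For every $\Lambda$ we give a deterministic function that describes the upper envelope of $N_t-v_t$ almost surely, with constant $1$ (Theorem \ref{T3}).
\item \emph{When is $N_t-v_t$, normalized by the weighted jumps of $N$, asymptotically standard normal?} Exactly when $\Lambda([0,y])$ is slowly varying at $0$ (Theorem \ref{T4}).
\end{enumerate}

Several of the ideas have earlier sources. The use of $F(N_t)$ as a clock comes from \cite{bbl}. A related martingale approximation is proposed heuristically in \cite[Section 2.3]{kw}. For a different quantity, the length of a typical external branch, Diehl and Kersting \cite{dk} showed that a limit law requires regular variation. Theorem \ref{T3} is modelled on results for subordinators and spectrally one-sided L\'evy processes \cite{fp,jp,b}. Theorem \ref{T4} is an analogue of the theorem of Gin\'e, G\"otze and Mason \cite{ggm} on Student's statistic.

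Section 2 contains the three main theorems with their proofs. Section 3 treats self-normalization and examples. The letters $c,C$ stand for positive absolute constants, which may change from line to line, and $\Rightarrow$ denotes weak convergence.

\section{The main results and their proofs}

Our first result compares $N$ with $M$. It also compares $[M]$ with
\[
V_t=\sum_{s\le t,\ \Delta N_s\ne0}\Big(\frac{\Delta N_s}{\Psi(N_{s-})}\Big)^2 .
\]

\begin{theorem}\label{T1}
For every $t\in(0,1]$ there is a deterministic function $\bar v^{\,t}$ on $(0,t]$ such that, with probability at least $1-Ct^{1/8}$,
\begin{align}
\sup_{0<s\le t}\Big|\frac{\bar v^{\,t}_s-N_s}{\Psi(v_s)}-M_s\Big|&\le Ct^{1/8}[M]_t^{1/2},\label{A1}\\
\sup_{0<s\le t}\Big|\frac{v_s-N_s}{\Psi(v_s)}-M_s\Big|&\le Ct^{1/8}\big([M]_t^{1/2}+|M_t|\big),\label{A2}\\
\big|V_t^{1/2}-[M]_t^{1/2}\big|&\le Ct^{1/8}[M]_t^{1/2}.\label{A3}
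\end{align}
The constant $C$ does not depend on $\Lambda$.
\end{theorem}

We first collect some estimates. Taylor's formula gives
\begin{equation}\label{taylor}
\psi_y(q)=q(q-1)\int_0^1(1-u)(1-uy)^{q-2}\,du .
\end{equation}
The integral is nonincreasing in $q$, while $\psi_y$ is convex and vanishes at $0$ and $1$. Hence $\psi_y(q)/q$ is nondecreasing, and
\begin{equation}\label{psi}
1\le\frac{q\psi_y'(q)}{\psi_y(q)}\le3,\qquad \psi_y(q)\le q\min(q/2,1/y)\qquad(q\ge2).
\end{equation}
The bounds on the logarithmic derivative hold for $\Psi$ too, and $\Psi(q)/q\to\infty$ by \eqref{cdi}. Put
\[
g(t)=v_t/\Psi(v_t),\qquad g(0)=0 .
\]
Since $\Psi(q)\le q^2/2$ for $q\ge2$ and $v'=-\Psi(v)$, we have for $t\le1$
\begin{equation}\label{g}
v_t\ge2/t,\qquad 0\le g'(t)\le2,\qquad g(t)\le2t,\qquad \tfrac49g(t)\le n_t/\Psi(n_t)\le g(t).
\end{equation}

The second factorial moment of the binomial law gives $K_y(f_k(f_k+1))=k(k-1)$. Therefore $K_y(f_k^2)\le k^2$, and $K_y((f_l-f_k)^2)\le l^2-k^2$ for $l\ge k$.

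Given $\delta\in(0,1/2]$, let $\tilde N_s=N_{s-}$ if $|N_{s-}/v_s-1|\le\delta$, and $\tilde N_s=n_s$ otherwise. Define the predictable function $W'(s,B)=w_{\tilde N_s}(B)$. The moment bounds above and \eqref{psi} give, for $s\le\delta$ and all $y$,
\begin{equation}\label{WW}
K_y(W^2)+K_y(W'^2)\le Cg(s)^2,\qquad K_y\big((W'-W)^2\big)\le C\delta g(s)^2 .
\end{equation}
Suppose that $t\le\delta$ and $\sup_{s\le t}|N_s/v_s-1|\le\delta$. Then $F(N_s)$ is the sum of its jumps on $(0,s]$. Each jump lies between $W'$ and $W'\Psi(N_{r-})/\Psi(N_r)$, and $N_{r-}\le3N_r$. By \eqref{psi},
\begin{equation}\label{clock}
0\le F(N_s)-W'*\mu_s\le CA_s\quad(s\le t),\qquad A:=\big(W'f_{\tilde N}/\tilde N\big)*\mu .
\end{equation}

Finally, for $j=0,1$ and $b>0$, put
\[
H_j(q)=\int\min(q^2,q^jy^{j-2})\,\Lambda(dy),
\]
\[
\rho_t(b)=\int_0^tH_0\big(g(s)/b\big)\,ds,\qquad \hat\rho_t(b)=\min(1,W^2/b^2)*\nu_t .
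\]
By \eqref{psi} and Jensen's inequality, $H_1(q)\ge\Psi(q)$ and $H_0(q)\ge(\Psi(q)/q)^2$ for $q\ge2$. The function $H_0$ is continuous, strictly increasing and unbounded, and $H_0(q)/q^2$ is nonincreasing.

\begin{proposition}\label{P1}
Let $t\le1$.
\begin{enumerate}
\item[(a)] $\PP\big(\sup_{s\le t}|N_s/v_s-1|>\delta\big)\le4t/\delta^2$ for $0<\delta\le1$.
\item[(b)] $\rho_t(b)\ge\min\big(1,(b\Psi(v_t))^{-2}\big)/(16g(t))$ for $b>0$.
\item[(c)] For $j=0,1$ and $0<\lambda\le\Psi(v_t)$,
\[
c\int_0^tH_j(\lambda g(s))\,ds\le\min\big((\lambda W)^2,(\lambda W)^j\big)*\nu_t\le\int_0^tH_j(\lambda g(s))\,ds .
\]
The upper bound holds for all $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use the monotone drift argument of \cite{bbl,lt1}. Let $N^n$ count the blocks that meet $\{1,\dots,n\}$, and put $v^n_s=v_{s+F(n)}$ and $X=N^n/v^n-1$. Then $X_0=0$ and
\[
dX=-d\bar M^n-\frac{N^n}{v^n}\Big(\frac{\Psi(N^n)}{N^n}-\frac{\Psi(v^n)}{v^n}\Big)ds,\qquad \bar M^n=\frac{f_{N^n_-}}{v^n}*(\mu-\nu).
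\]
The drift has the sign of $-X$, so $X^2\le-2X_-\cdot\bar M^n+[\bar M^n]$. Let $\tau$ be the first time that $|X|>\delta$. Then $\delta^2\PP(\tau\le t)\le\EE[\bar M^n]_{t\wedge\tau}\le(1+\delta)^2t$. Let $n\to\infty$ and apply Fatou's lemma.

(b) By \eqref{g}, $g(s)\ge g(t)/2$ for $t-g(t)/4\le s\le t$. Hence
\[
\rho_t\big(1/\Psi(v_t)\big)\ge\frac{g(t)}4H_0(v_t/2)\ge\frac{g(t)}{16}H_0(v_t)\ge\frac1{16g(t)} .
\]
The claim follows, because $\rho_t(b)$ is decreasing and $b^2\rho_t(b)$ is nondecreasing.

(c) The upper bound follows from $K_y(W^2)\le g(s)^2$, $K_y(W)\le g(s)/y$ and $K_y(1)=y^{-2}$. For the lower bound let $k=n_s$ and $m=\max(1,ky)$. Restricting \eqref{taylor} to $u\le1/(2m)$ gives $K_y(f_k)\ge k^2/(16m)$. The set $\{f_k<m/32\}$ contributes nothing to $K_y(f_k)$ if $m=1$, and at most $m/(32y^2)=k^2/(32m)$ otherwise. By the Cauchy--Schwarz inequality,
\[
K_y(f_k\ge m/32)\ge k^2/(32m)^2 .
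\]
Put $\theta=\lambda/\Psi(k)$, so that $\theta\le1$. Then
\begin{align*}
K_y\big(\min((\theta f_k)^2,(\theta f_k)^j)\big)&\ge c\,k^2m^{-2}\min\big((\theta m)^2,(\theta m)^j\big)\\
&\ge c\min\big((\theta k)^2,(\theta k)^jy^{j-2}\big).
\end{align*}
It remains to note that $\theta k\ge\frac49\lambda g(s)$ and to integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $t$ is smaller than an absolute constant. Put
\[
p=t^{1/8},\qquad R=t^{-1/16},\qquad \delta=t^{7/16},\qquad \eta=\sqrt{Rt}=t^{15/32},\qquad \sigma=[M]_t^{1/2}.
\]
Note that $\delta R/p=p^2$. Choose $b$ with $\rho_t(b)=R$. Proposition \ref{P1}(b) gives $b\Psi(v_t)\ge1/(6\eta)$.

Let $D=\{(s,y):yg(s)>b\}$. Call an atom of $\mu$ with $s\le t$ \emph{large} if $(s,y)\in D$, and \emph{small} otherwise. Put $\ell(s)=\int\one_D\,y^{-1}\Lambda(dy)$. By the choice of $b$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
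\one_D*\nu_t\le R,\qquad \int_0^t\!\!\int\one_{D^c}\,g(s)^2\Lambda(dy)\,ds\le Rb^2,\qquad \int_0^t\ell(s)\,ds\le\eta .
\end{equation}

\emph{Step 1: a good event.} We claim that, outside an event of probability $Cp$, all of the following hold:
\begin{enumerate}
\item[(i)] $\sup_{s\le t}|N_s/v_s-1|\le\delta$;
\item[(ii)] $\sigma^2\ge cRb^2$;
\item[(iii)] there are at most $R/p$ large atoms, and $W\ge yg(s)/9$ at each of them;
\item[(iv)] $\sum_{\rm large}(W'-W)^2/(yg(s))^2\le\delta R/p$;
\item[(v)] $\sum_{\rm small}(W'-W)^2+\sup_{s\le t}|(W'-W)\one_{D^c}*(\mu-\nu)_s|^2\le\delta Rb^2/p$;
\item[(vi)] $\sup_{s\le t}|W\one_{D^c}*(\mu-\nu)_s|^2\le Rb^2/p$ and $(f_{\tilde N}/\tilde N)^2*\mu_t\le t/p$.
\end{enumerate}
Item (i) is Proposition \ref{P1}(a). For (ii), the exponential formula and Proposition \ref{P1}(c) give $\EE e^{-\sigma^2/b^2}\le e^{-\hat\rho_t(b)/2}\le e^{-2cR}$. So (ii) fails with probability at most $e^{-cR}$.

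At a large atom, $n_sy\ge b\Psi(v_s)\ge1/(6\eta)$. By Chebyshev's inequality for the binomial law, the expected number of large atoms with $f_{n_s}<n_sy/4$ is at most $C\eta R\le Cp$. This gives the second part of (iii). The remaining claims follow from \eqref{WW}, \eqref{split} and the inequalities of Markov and Doob.

From now on we work on this event. By (iii), (iv) and the Cauchy--Schwarz inequality,
\begin{equation}\label{large}
\sum_{\rm large}|W'-W|\le9p\sigma .
\end{equation}
By (ii), the right side of (v) is at most $Cp^2\sigma^2$. Since $V_t=W'^2*\mu_t$, the triangle inequality in $\ell^2$ gives \eqref{A3}. By (vi), $A_t\le(V_t\,t/p)^{1/2}\le Cp\sigma$. Put
\[
Y=W\one_D*\mu+W\one_{D^c}*(\mu-\nu),\qquad d(s)=W\one_D*\nu_s,
\]
so that $M=Y-d$. By (ii), (iii) and (vi),
\begin{equation}\label{Y}
\sup_{s\le t}|Y_s|\le C\sqrt{R/p}\,\sigma=Ct^{-3/32}\sigma .
\end{equation}

\emph{Step 2: the flow without the large atoms.} The compensator $d(t)$ can be much larger than $\sigma$. For this reason we linearize around a corrected speed. For $q\ge2$ put
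\[
\beta(s,q)=\frac1{\Psi(q)}\int\one_D(s,y)\,\psi_y(q)\Lambda(dy)\in[0,1].
\]
By \eqref{psi},
\begin{equation}\label{beta}
\beta(s,q)\le\ell(s)\,q/\Psi(q),\qquad |q\,\partial_q\beta(s,q)|\le2\beta(s,q).
\end{equation}
Hence $u\mapsto\beta(s,v_u)$, with value $0$ at $u=0$, is Lipschitz on $[0,F(2)]$ with constant $2\ell(s)$. Picard iteration gives a solution of
\[
u(s)=s-\int_0^s\beta(r,v_{u(r)})\,dr,\qquad s\le t .
\]
It is nondecreasing, and $0\le u(s)\le s$. By \eqref{split} and \eqref{beta}, $s-u(s)\le\eta\,g(u(s))$. So $u(s)>0$ for $s>0$, and
\begin{equation}\label{uv}
0\le\log\frac{v_{u(s)}}{v_s}=\int_{u(s)}^s\frac{dr}{g(r)}\le\eta .
\end{equation}

\emph{Step 3: comparison.} We have $W'\one_{D^c}*\nu_s=s-\int_0^s\beta(r,N_r)\,dr$. So \eqref{clock}, \eqref{large} and (v) give, uniformly in $s\le t$,
\[
F(N_s)=Y_s+s-\int_0^s\beta(r,N_r)\,dr+O(p\sigma).
\]
The process $Z_s=F(N_s)-u(s)$ is bounded, and the Lipschitz property gives $|Z_s-Y_s|\le Cp\sigma+2\eta\sup|Z|$. With \eqref{Y}, we obtain first $\sup|Z|\le Ct^{-3/32}\sigma$ and then $\sup|Z-Y|\le Cp\sigma$.

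By the mean value theorem, $v_{u(s)}-N_s=\Psi(q)Z_s$ for some $q$ between $N_s$ and $v_{u(s)}$. By (i), \eqref{psi} and \eqref{uv}, $\Psi(q)/\Psi(v_s)=1+O(\delta)$. Since $\delta t^{-3/32}\le p$, this proves \eqref{A1} with
\[
\bar v^{\,t}_s=v_{u(s)}-\Psi(v_s)\,d(s).
\]

In the same way,
\[
\frac{v_{u(s)}-v_s}{\Psi(v_s)}=(1+O(\eta))\int_0^s\beta(r,v_{u(r)})\,dr=(1+O(\eta))\int_0^s\beta(r,n_r)\,dr,
\]
where the second equality uses \eqref{beta} and \eqref{uv}. The last integral is $d(s)$. Hence
\[
|\bar v^{\,t}_s-v_s|/\Psi(v_s)\le C\eta\,d(t)\le C\eta\,(|Y_t|+|M_t|).
\]
Together with \eqref{A1} and \eqref{Y}, this gives \eqref{A2}.
\end{proof}

Parts (b) and (c) of Proposition \ref{P1} imply
\begin{equation}\label{many}
\hat\rho_t\big(1/\Psi(v_t)\big)\ge c/g(t)\longrightarrow\infty\qquad(t\to0).
\end{equation}
So the L\'evy measure of each $M_t$ is infinite, $[M]_t>0$ almost surely, and the equation $\hat\rho_t(b)=1$ has a unique solution. They also imply that, as $t\to0$,
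\begin{equation}\label{bdd}
\hat\rho_t(b_t)=O(1)\quad\text{implies}\quad b_t\Psi(v_t)\to\infty\ \text{ and }\ \hat\rho_t(b_t)\le\rho_t(b_t)\le C\hat\rho_t(b_t).
\end{equation}
We can now determine all limit laws of $N_t$.

\begin{theorem}\label{T2}
The following are equivalent.
\begin{enumerate}
\item[(a)] There are $a_t\in\mathbb R$ and $r_t>0$ such that $(a_t-N_t)/r_t$ converges in law to a nondegenerate limit as $t\to0$.
\item[(b)] The function $y\mapsto\Lambda([0,y])$ is regularly varying at $0$.
\end{enumerate}
In this case the index is $2-\alpha$ for some $\alpha\in[1,2]$, and one can take $r_t=\Psi(v_t)b_t$, where $\hat\rho_t(b_t)=1$. For suitable $a_t$, the limit is then standard normal if $\alpha=2$, and $\alpha$-stable with L\'evy measure
\[
\Pi^{(\alpha)}(dz)=\tfrac12\alpha(2-\alpha)z^{-1-\alpha}\one_{\{z>0\}}\,dz
\]
if $\alpha<2$. If $\alpha>1$, one can take $a_t=v_t$, and the limit has mean zero.
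\end{theorem}

The proof uses three propositions. The first one allows us to remove the error in \eqref{A1} when nothing is known about the normalization.

\begin{proposition}\label{P2}
Let $t_k\to0$, $a_k\in\mathbb R$ and $b_k>0$, and let $\eps_k\to0$ in probability. If the sequence $(M_{t_k}+\eps_k[M]_{t_k}^{1/2}-a_k)/b_k$ is tight, then so is $[M]_{t_k}^{1/2}/b_k$.
\end{proposition}

\begin{proof}
Note that $\PP([M]_t\ge L^2)\le\hat\rho_t(L)$. If the conclusion fails, then along a subsequence there are $\gamma\in(0,1)$ and $L_k$ with $L_k/b_k\to\infty$ and $\hat\rho_{t_k}(L_k)\ge\gamma$. By increasing $L_k$ we may assume equality.

Write $(M_{t_k}-a_k)/L_k=X_k+J_k$, where $J_k$ is the sum of the jumps of $M/L_k$ on $(0,t_k]$ that exceed $1$. Then $X_k$ and $J_k$ are independent. If $m_k$ is the expected number of such jumps, then
\[
\operatorname{Var}X_k+m_k=\gamma .
\]
The squares of the other jumps have a sum with mean at most $1$. So $[M]_{t_k}^{1/2}/L_k\le J_k+O_\PP(1)$, and the hypothesis gives
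\[
X_k+(1+o_\PP(1))J_k\to0\quad\text{in probability}.
\]
The event $\{J_k=0\}$ has probability at least $e^{-1}$ and is independent of $X_k$. Hence $X_k\to0$ in probability. It follows that $J_k\to0$ in probability, so $m_k\to0$. The fourth central moment of $X_k$ is at most $\gamma+3\gamma^2$, so also $\operatorname{Var}X_k\to0$. This contradicts $\gamma>0$.
\end{proof}

Let $\mathcal C$ be the set of continuous real functions $\varphi$ on $[0,\infty]$ with $\varphi(z)=o(z^2)$ as $z\to0$. For $\varphi\in\mathcal C$ put
\[
H_\varphi(q)=\int_{(0,1)}\varphi(qy)\,y^{-2}\Lambda(dy).
\]

\begin{proposition}\label{P3}
If $\hat\rho_t(b_t)=O(1)$ as $t\to0$, then for every $\varphi\in\mathcal C$,
\[
\varphi(W/b_t)*\nu_t-\int_0^tH_\varphi\big(g(s)/b_t\big)\,ds\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
By \eqref{bdd}, $\rho_t(b_t)$ is bounded. Approximating $\varphi$ in the norm $\sup|\varphi(z)|/\min(1,z^2)$, we may assume that $\varphi=0$ on $[0,2\eps]$, where $0<\eps<1$. Let $s\le t$, $k=n_s$ and $L=b_t\Psi(k)$. Then $W/b_t=f_k/L$. Uniformly in $s$, we have $L\to\infty$ and $g(s)/b_t\sim k/L$.

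Suppose that $ky\ge\eps L$. Under the probability measure $y^2K_y$ we have $f_k/(ky)\to1$ in probability, uniformly in $s$ and $y$. Since $\varphi$ is uniformly continuous in $\log z$,
\[
K_y\big(\varphi(f_k/L)\big)-y^{-2}\varphi\big(yg(s)/b_t\big)=o(1)\,y^{-2}.
\]
Suppose that $ky<\eps L$. Then $\varphi(yg(s)/b_t)=0$ for small $t$, and by Chebyshev's inequality
\[
K_y(f_k>2\eps L)\le\frac{k(k-1)}{(2\eps L)^2}\,\PP\big(\mathrm{Bin}(k-2,y)+1>2\eps L\big)=o(1)\frac{k^2}{L^2}.
\]
In both cases the error is $o(1)\min(k^2/L^2,y^{-2})$. Its integral is $o(\rho_t(b_t))$.
\end{proof}

The next proposition gives the necessity of regular variation. The difficulty is that the weight $g$ can be very irregular. We therefore look only at times where the normalization touches an exponential function. This device is in the spirit of the P\'olya peaks used for Mercerian theorems \cite[Chapters 2 and 5]{bgt}.

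\begin{proposition}\label{P4}
Let $h:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $h(0)=0$. Suppose that for some $b_t>0$ and all $x>0$,
\[
\int_0^th\big(xg(s)/b_t\big)\,ds\longrightarrow P(x)\qquad(t\to0),
\]
where $P$ is continuously differentiable and $P'>0$. Then $h$ is regularly varying at infinity with some index $\alpha$, and $xP'(x)=P'(1)x^\alpha$.
\end{proposition}

\begin{proof}
Since $P(1)>0$, the function $h$ is unbounded. Put $\Phi_t(b)=\int_0^th(g(s)/b)\,ds$ for $0<t\le1$, and $\Phi_t(b)=0$ for $t\le0$. This function is nonincreasing in $b$. It is convex in $t$, because $g$ is nondecreasing.

As $P$ is continuous and strictly increasing, the solution $b$ of $\Phi_t(b)=P(1)$ is asymptotic to $b_t$, and we may replace $b_t$ by it. Then $b_t$ is continuous and increasing, and $b_t\to0$ as $t\to0$.

For $\theta>0$, let $t=t_\theta$ maximize $b_te^{-t/\theta}$ over $(0,1]$. Then $t_\theta\to0$ as $\theta\to0$, because for each $\eps>0$ we eventually have $b_1e^{-\eps/\theta}<b_{\eps/2}e^{-\eps/(2\theta)}$.

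Fix $x>0$ and $r\in\mathbb R$, and put $t'=t+r\theta$. If $t'>0$, then $b_{t'}\le e^rb_t$, and so
\[
\Phi_{t'}(b_t/x)\le\Phi_{t'}\big(b_{t'}/(xe^r)\big)=P(xe^r)+o(1).
\]
If $t'\le0$, then $\Phi_{t'}(b_t/x)=0\le P(xe^r)$. In both cases convexity gives
\[
r\theta\,h(xq_\theta)\le\Phi_{t'}(b_t/x)-\Phi_t(b_t/x)\le P(xe^r)-P(x)+o(1),\qquad q_\theta:=g(t_\theta)/b_{t_\theta}.
\]
Divide by $r$, let $\theta\to0$, and then let $r\to0$ from each side. We obtain
\[
\theta\,h(xq_\theta)\longrightarrow xP'(x)\qquad\text{for all }x>0 .
\]
In particular $q_\theta\to\infty$. We now use \cite[Section VIII.8, Lemma 3]{fe}. It says that if $h$ is monotone, $\theta_{n+1}/\theta_n\to1$, $q_n\to\infty$, and $\theta_nh(xq_n)$ has a finite positive limit for all $x>0$, then $h$ is regularly varying and the limit is a multiple of the corresponding power of $x$. Taking $\theta_n=1/n$ completes the proof.
\end{proof}

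\begin{proof}[Proof of Theorem \ref{T2}]
Write $r_t=\Psi(v_t)b_t$, where $b_t>0$ is arbitrary for now. By \eqref{A1} and Proposition \ref{P2}, $-N_t/r_t$ converges in law after centering if and only if $M_t/b_t$ does, and the limits are the same up to a shift.

Let $\Pi_t$ be the L\'evy measure of $M_t/b_t$, and put $\mathsf m_t(dz)=\min(1,z^2)\Pi_t(dz)$. The total mass of $\mathsf m_t$ is $\hat\rho_t(b_t)$. We use the convergence criterion for infinitely divisible laws \cite[Theorem 15.14]{ka}. It says that $M_t/b_t$ converges after centering if and only if
\begin{equation}\label{id}
\mathsf m_t\Rightarrow a\delta_0+\min(1,z^2)\Pi(dz)\quad\text{on }[0,\infty)
\end{equation}
for some $a\ge0$ and some L\'evy measure $\Pi$. The limit then has Gaussian variance $a$ and L\'evy measure $\Pi$.

\emph{(b) implies (a).} The index is nonnegative. If it were larger than $1$, then $\int y^{-1}\Lambda(dy)<\infty$ and $\Psi(q)=O(q)$, contrary to \eqref{cdi}. So $\alpha\in[1,2]$. By Karamata's theorem \cite[Section 1.5]{bgt},
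\[
H_0(q)=2\int_{1/q}^\infty\Lambda([0,y])\,y^{-3}dy\sim\frac2\alpha\,q^2\Lambda([0,1/q]).
\]
Consider the image of the probability measure $\min(q^2,y^{-2})\Lambda(dy)/H_0(q)$ under $y\mapsto qy$. As $q\to\infty$ it converges vaguely on $[0,\infty)$ to $\mathsf m^{(\alpha)}$, where $\mathsf m^{(2)}=\delta_0$ and $\mathsf m^{(\alpha)}(dz)=\min(1,z^2)\Pi^{(\alpha)}(dz)$ for $\alpha<2$. The limit has mass $1$, so the convergence is weak. Thus
\[
H_\varphi(q)/H_0(q)\to\int\varphi\,d\Pi^{(\alpha)}\qquad(\varphi\in\mathcal C),
\]
with $\Pi^{(2)}=0$.

Choose $b_t$ with $\hat\rho_t(b_t)=1$. Then $1\le\rho_t(b_t)\le C$ for small $t$. The times $s\le t$ at which $g(s)/b_t$ is below a fixed bound contribute only $O(t)$ to our integrals. Using Proposition \ref{P3}, we get for $\varphi\in\mathcal C$ and $x>0$
\begin{equation}\label{rv}
\int\varphi\,d\Pi_t=\rho_t(b_t)\int\varphi\,d\Pi^{(\alpha)}+o(1),\qquad \rho_t(xb_t)=x^{-\alpha}\rho_t(b_t)+o(1).
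\end{equation}
For $\alpha=2$ this gives $\mathsf m_t\Rightarrow\delta_0$. For $\alpha<2$, every limit point of the probability measures $\mathsf m_t$ on $[0,\infty]$ agrees with a multiple of $\mathsf m^{(\alpha)}$ on $(0,\infty]$. It has no mass at $0$, since
\[
\mathsf m_t([0,x])\le x^2\rho_t(xb_t)\le Cx^{2-\alpha}+o(1).
\]
So $\mathsf m_t\Rightarrow\mathsf m^{(\alpha)}$ in all cases, which proves (a).

If $\alpha>1$, Karamata's theorem also shows that $H_1\le C_\Lambda H_0$ for a constant $C_\Lambda$ depending on $\Lambda$. By Proposition \ref{P1}(c) and \eqref{rv},
\[
\int_{z>x}z\,\Pi_t(dz)\le x\int_0^tH_1\Big(\frac{g(s)}{xb_t}\Big)ds\le CC_\Lambda\,x^{1-\alpha}+o(1).
\]
Since $\EE M_t=0$, it follows that $M_t/b_t$ converges without centering, to a limit with mean zero. By \eqref{A2} and Proposition \ref{P2}, we can take $a_t=v_t$.

\emph{(a) implies (b).} Now \eqref{id} holds with a nonzero limit. By \eqref{bdd}, $\rho_t(b_t)$ is bounded away from $0$ and $\infty$.

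Suppose first that $\Pi=0$. For $x>0$ take $\varphi(z)=\min(1,x^2z^2)-x^2\min(1,z^2)$. Then $\varphi\in\mathcal C$ and $H_\varphi(q)=H_0(xq)-x^2H_0(q)$. Proposition \ref{P3} gives $\rho_t(b_t/x)/\rho_t(b_t)\to x^2$. By monotonicity this holds locally uniformly in $x$. So Proposition \ref{P4} applies with $h=H_0$, $P(x)=x^2$ and the normalization $b_t\rho_t(b_t)^{1/2}$. Thus $H_0$ is regularly varying with index $2$. Since
\[
H_0(\sqrt r)=\int_0^r\Lambda([0,s^{-1/2}])\,ds,
\]
the monotone density theorem \cite[Theorem 1.7.2]{bgt} shows that $\Lambda([0,y])$ is slowly varying.

Suppose next that $\Pi\ne0$. Take $\varphi(z)=1-e^{-z^3}$, $h=H_\varphi$ and $P(x)=\int\varphi(xz)\Pi(dz)$. Proposition \ref{P3} gives the convergence required in Proposition \ref{P4}. In particular $h$ is not identically zero, so it is strictly increasing. Hence $h$ is regularly varying with an index $\alpha$, and $xP'(x)=P'(1)x^\alpha$. By dominated convergence, $P(0+)=0$ and $P(x)=o(x^2)$ as $x\to\infty$. Therefore $0<\alpha<2$.

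Put $T(y)=\int_{(y,1)}r^{-2}\Lambda(dr)$. Then
\[
h(q^{1/3})=q\int_0^\infty e^{-qr}\,T(r^{1/3})\,dr .
\]
By Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{bgt}, $T$ is regularly varying at $0$ with index $-\alpha$. Consequently
\[
\Lambda((0,y])=\int_0^y2rT(r)\,dr-y^2T(y)\sim\frac\alpha{2-\alpha}\,y^2T(y).
\]
This proves (b) if $\Lambda(\{0\})=0$. If $\Lambda(\{0\})>0$, then (b) holds trivially.
\end{proof}

The third result requires no regularity of $\Lambda$. Put $\phi(z)=e^{-z}-1+z$ and
\[
\kappa_t(\lambda)=\log\EE e^{-\lambda M_t}=\phi(\lambda W)*\nu_t,\qquad I_t(x)=\sup_{\lambda\ge0}\big(\lambda x-\kappa_t(\lambda)\big).
\]
The function $\kappa_t$ is explicit. Indeed, the binomial generating function gives
\begin{equation}\label{explicit}
K_y\big(\phi(\theta f_k)\big)=e^\theta u^2\psi_{uy}(k)-(e^\theta-1-\theta)\psi_y(k),\qquad u=1-e^{-\theta},
\end{equation}
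and we integrate this with $k=n_s$ and $\theta=\lambda/\Psi(n_s)$.

The derivative $\kappa_t'$ increases continuously from $0$ to $t$. If $\kappa_t'(\lambda)=x$, then
\begin{equation}\label{chi}
I_t(x)=\lambda x-\kappa_t(\lambda)=\chi(\lambda W)*\nu_t,\qquad \chi(z)=1-(1+z)e^{-z}.
\end{equation}
So $I_t$ increases continuously from $0$ to $\infty$ on $(0,t)$. For $t<1/e$, let $x_t\in(0,t)$ be the unique solution of
\begin{equation}\label{xt}
I_t(x_t)=\log\log(1/x_t).
\end{equation}
Since $I_t(x)$ is jointly continuous on $\{0<x<t\}$ and decreasing in $t$, the function $x_t$ is continuous and increasing.

\begin{theorem}\label{T3}
For every $\Lambda$-coalescent that comes down from infinity,
\[
\limsup_{t\to0}\frac{N_t-v_t}{\Psi(v_t)\,x_t}=1\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
By Theorem \ref{bbl}, \eqref{psi} and the mean value theorem,
\[
N_t-v_t=(1+o(1))\,\Psi(v_t)\,\big(t-F(N_t)\big)\quad\text{a.s.}
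\]
Fix $\delta\in(0,1/2]$ and let $M'=W'*(\mu-\nu)$, so that $M'_t=W'*\mu_t-t$. By \eqref{clock}, almost surely for all small $t$,
\begin{equation}\label{sand}
-M'_t-CA_t\le t-F(N_t)\le-M'_t .
\end{equation}

\emph{Step 1: estimates at the scale $x_t$.} Put $L_t=\log\log(1/x_t)$, and define $\lambda_t$ by $\kappa_t'(\lambda_t)=x_t$. Then
\begin{equation}\label{lx}
\lambda_tx_t=L_t+\kappa_t(\lambda_t)\ge L_t\longrightarrow\infty .
\end{equation}
We claim that $\lambda_t\le\Psi(v_t)$ for small $t$. Otherwise $L_t\ge c/g(t)$, by \eqref{many}, \eqref{chi} and the bound $\chi(z)\ge c\min(1,z^2)$. On the other hand, $\lambda_t\ge1$ and $\phi(z)\ge\frac13\min(z^2,z)$. So Proposition \ref{P1}(c) and \eqref{g} give
\[
x_t\ge\kappa_t'(1)\ge\kappa_t(1)\ge c\int_0^tg(s)^2ds\ge c\,g(t)^3 .
\]
Hence $L_t\le\log\log(C/g(t)^3)$, which is a contradiction for small $t$.

We may therefore apply Proposition \ref{P1}(c) with $\lambda=\lambda_t$. It gives
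\[
J_t:=\int_0^tH_1(\lambda_tg(s))\,ds\le C\kappa_t(\lambda_t)\le C\lambda_tx_t .
\]
We draw three consequences. First, by \eqref{WW} and the Cauchy--Schwarz inequality,
\[
K_y\big(|W'-W|\min(1,\lambda_t(W+W'))\big)\le C\sqrt\delta\,g(s)\min\big(1/y,\lambda_tg(s)\big).
\]
Integrating, we get
\begin{equation}\label{E1}
|W'-W|\min\big(1,\lambda_t(W+W')\big)*\nu_t\le C\sqrt\delta\,J_t/\lambda_t\le C\sqrt\delta\,x_t .
\end{equation}

Second, let $\QQ$ be a probability measure under which $\mu$ has a compensator $\nu'\le\nu$. Let $G$ be predictable, with $K_y(G^2)\le\gamma^2g(s)^2$. Use a second moment bound on $\{\lambda_tg(s)y\le1\}$, and use $K_y(|G|)\le\gamma g(s)/y$ on the complement. This gives
\begin{equation}\label{E2}
\EE_\QQ|G*(\mu-\nu')_t|\le\gamma\big(J_t^{1/2}+2J_t\big)/\lambda_t\le C\gamma x_t .
\end{equation}

Third, $H_1(q)/q\to\infty$. So for each $\eps>0$ there is $q_\eps$ with $q\le\eps H_1(q)+q_\eps$ for all $q$. Thus $\lambda_t\int_0^tg\le\eps J_t+q_\eps t$. By \eqref{lx}, uniformly in $\QQ$ as above,
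\begin{equation}\label{E3}
\EE_\QQ A_t\le C\int_0^tg(s)\,ds=o(x_t).
\end{equation}

Given $\theta>1$, define $t_k\downarrow0$ for large $k$ by $x_{t_k}=\theta^{-k}$. Write $x_k$, $\lambda_k$ and $L_k$ for the values at $t_k$. Note that $L_k=\log k+\log\log\theta$.

\emph{Step 2: the upper bound.} By convexity, $\phi(z')-\phi(z)\le|z'-z|\min(1,z')$. So \eqref{E1} gives
\[
\phi(\lambda_kW')*\nu_{t_k}\le\kappa_{t_k}(\lambda_k)+C\sqrt\delta\,\lambda_kx_k .
\]
The process $\exp(-\lambda_kM'-\phi(\lambda_kW')*\nu)$ is a positive local martingale. For $\eps>0$, the maximal inequality and \eqref{lx} give
\[
\PP\Big(\sup_{s\le t_k}(-M'_s)\ge(1+\eps+C\sqrt\delta)x_k\Big)\le e^{-L_k-\eps\lambda_kx_k}\le e^{-(1+\eps)L_k}.
\]
The right side is summable. By the Borel--Cantelli lemma, \eqref{sand} and the monotonicity of $x_t$,
\[
\limsup_{t\to0}\frac{t-F(N_t)}{x_t}\le\theta\,(1+\eps+C\sqrt\delta)\quad\text{a.s.}
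\]
Let $\theta\to1$ and $\eps,\delta\to0$.

\emph{Step 3: the lower bound.} Fix $\eps\in(0,1/3)$. Define $\lambda'_k<\lambda_k$ by
\[
\chi(\lambda'_kW)*\nu_{t_k}=(1-\eps)L_k .
\]
Since $I_{t_k}$ is convex and vanishes at $0$, we have $\kappa'_{t_k}(\lambda'_k)\ge(1-\eps)x_k$. By \eqref{chi}, $\lambda'_kx_k\ge(1-\eps)L_k$. Also $\chi(\lambda'_kW)*\nu_{t_{k+1}}\le L_{k+1}$, so $\lambda'_k\le\lambda_{k+1}$ and $\kappa'_{t_{k+1}}(\lambda'_k)\le x_k/\theta$.

Let $W_k=W\one_{\{t_{k+1}<s\le t_k\}}$ and
\[
\zeta_k=\exp\big(-\lambda'_kW_k*(\mu-\nu)_{t_k}-\phi(\lambda'_kW_k)*\nu_{t_k}\big),\qquad d\QQ_k=\zeta_k\,d\PP .
\]
The variables $\zeta_k$ are independent under $\PP$. Under $\QQ_k$, the measure $\mu$ is Poisson with compensator $\nu^k=e^{-\lambda'_kW_k}\nu\le\nu$. The $\QQ_k$-mean of $\log\zeta_k$ is $\chi(\lambda'_kW_k)*\nu_{t_k}\le(1-\eps)L_k$. Its variance is at most $2L_k$, because $z^2e^{-z}\le2\chi(z)$. Hence
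\begin{equation}\label{zeta}
\QQ_k(\zeta_k\le k)\to1 .
\end{equation}

With all integrals taken up to time $t_k$,
\begin{align*}
-M'_{t_k}={}&W*(\nu-\nu^k)-W_k*(\mu-\nu^k)-M_{t_{k+1}}\\
&+(W'-W)*(\nu-\nu^k)-(W'-W)*(\mu-\nu^k).
\end{align*}
The first term equals $\kappa'_{t_k}(\lambda'_k)-\kappa'_{t_{k+1}}(\lambda'_k)$, which is at least $(1-\eps-1/\theta)x_k$. We bound the other terms in $L^1(\QQ_k)$. The second is at most $\sqrt{2L_k}/\lambda'_k=o(x_k)$. The third is at most $Cx_k/\theta$, by \eqref{E2} at time $t_{k+1}$. The last two are at most $C\sqrt\delta\,x_k$, by \eqref{E1} and \eqref{E2}.

With $C$ as in \eqref{sand}, put
\[
E_k=\{-M'_{t_k}-CA_{t_k}\ge(1-3\eps)x_k\}.
\]
Choose $\theta$ large and $\delta$ small. Then the bounds above, \eqref{E3} and Markov's inequality give $\QQ_k(E_k^c)\le\eps$ for large $k$. Now consider
\[
\Sigma_n=\sum_{k\le n}\frac{\zeta_k}k\one_{\{\zeta_k\le k\}},\qquad \Sigma'_n=\sum_{k\le n}\frac{\zeta_k}k\one_{E_k^c}.
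\]
The terms of $\Sigma_n$ are independent and lie in $[0,1]$. By \eqref{zeta}, their means are asymptotic to $1/k$. So $\Sigma_n/\log n\to1$ in probability. On the other hand, $\EE\Sigma'_n\le(\eps+o(1))\log n$.

If only finitely many $E_k$ occur, then $\Sigma_n-\Sigma'_n$ is bounded above. The probability of this event is therefore at most
\[
\liminf_{n\to\infty}\PP\big(\Sigma'_n\ge\tfrac12\log n\big)\le2\eps .
\]
By \eqref{sand}, $\limsup_{t\to0}(t-F(N_t))/x_t\ge1-3\eps$ with probability at least $1-2\eps$. Let $\eps\to0$.
\end{proof}

\begin{remark}
Theorem \ref{T3} concerns the upper fluctuations only. The lower fluctuations can be governed by single large mergers, and we do not treat them here. We also do not claim that the exponent $1/8$ in Theorem \ref{T1} is optimal.
\end{remark}

\section{Application}

We now return to the normalization by jumps used in Theorem \ref{luw}, and apply it to the number of blocks. Put
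\[
S_t=\frac{v_t-N_t}{\Psi(v_t)\,V_t^{1/2}} .
\]

\begin{theorem}\label{T4}
As $t\to0$, $S_t$ converges to the standard normal law if and only if $\Lambda([0,y])$ is slowly varying at $0$.
\end{theorem}

\begin{proof}
Let $\hat\rho_t(b_t)=1$, and let $\Pi_t$ and $\mathsf m_t$ be as in the proof of Theorem \ref{T2}. Put
\[
X_t=M_t/b_t,\qquad G_t=[M]_t/b_t^2,\qquad U_t=X_t/G_t^{1/2}.
\]
By \eqref{A2} and \eqref{A3}, $|S_t-U_t|\le Ct^{1/8}(1+|U_t|)$ with probability tending to $1$. So we may replace $S_t$ by $U_t$.

If $\Lambda([0,y])$ is slowly varying, we have seen that $X_t\Rightarrow\mathcal N(0,1)$ and $\mathsf m_t\Rightarrow\delta_0$. Hence $-\log\EE e^{-rG_t}=\int(1-e^{-rz^2})\Pi_t(dz)\to r$ for $r>0$. Thus $G_t\to1$ in probability, and $U_t\Rightarrow\mathcal N(0,1)$.

Conversely, let $U_t\Rightarrow\mathcal N(0,1)$. Write $X_t=X^0_t+X^1_t-d_t$. Here $X^0_t$ is the compensated sum of the jumps of size at most $1$, $X^1_t$ is the sum of the other jumps, and $d_t=\EE X^1_t$. Let $G^0_t$ be the sum of the squares of the jumps in $X^0_t$, and let $j_t$ be the number of jumps in $X^1_t$. Each of $\EE(X^0_t)^2$, $\EE G^0_t$ and $\EE j_t$ is at most $1$.

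With probability at least $e^{-1}$ we have $j_t=0$, and then $U_t=(X^0_t-d_t)/(G^0_t)^{1/2}$. Since $U_t$ is tight, $d_t$ is bounded as $t\to0$. Hence $G_t\le G^0_t+(X^1_t)^2$ is tight. Moreover $X^1_t\le(j_tG_t)^{1/2}$, so $X_te^{-rG_t}$ is bounded in $L^2$ for each $r>0$. Mecke's formula for Poisson measures gives
\begin{equation}\label{mecke}
\EE\big[X_te^{-rG_t}\big]=-\EE\big[e^{-rG_t}\big]\int z\big(1-e^{-rz^2}\big)\Pi_t(dz).
\end{equation}

Suppose that $\int z(1-e^{-z^2})\Pi_t(dz)\ge\gamma>0$ along a sequence $t\to0$. Along a subsequence, $(U_t,G_t)\Rightarrow(U,G)$ with $U$ standard normal. Passing to the limit in \eqref{mecke}, we get
\[
\EE\big[UG^{1/2}e^{-rG}\big]\le-\gamma\,\one_{\{r\ge1\}}\,\EE e^{-rG},\qquad r>0 .
\]
Letting $r\to\infty$ shows that $G>0$ almost surely. Integrating against $r^{-1/2}dr$ then gives $\sqrt\pi\,\EE U<0$, a contradiction.

So $\int z(1-e^{-z^2})\Pi_t(dz)\to0$, and therefore $\mathsf m_t\Rightarrow\delta_0$. This is the case $\Pi=0$ in the proof of Theorem \ref{T2}, where we showed that $\Lambda([0,y])$ is slowly varying.
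\end{proof}

For the standard examples, the envelope in Theorem \ref{T3} has a closed form.

\begin{theorem}\label{T5}
Let $\Lambda$ be the $\mathrm{Beta}(2-\alpha,\alpha)$ law with $1<\alpha<2$, or let $\Lambda=\delta_0$ and $\alpha=2$. Then, almost surely,
\[
\limsup_{t\to0}\frac{N_t/v_t-1}{t^{1/\alpha}\big(\log\log(1/t)\big)^{1-1/\alpha}}=
\begin{cases}
\dfrac{\alpha}{\alpha-1}\,\Gamma(\alpha+2)^{-1/\alpha},&1<\alpha<2,\\[2mm]
1/\sqrt3,&\alpha=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
In both cases $\Psi(q)$ is asymptotic to a multiple of $q^\alpha$, so $g(t)\sim(\alpha-1)t$. Let $\theta\to0$ and $k\theta\to\infty$. Then
\[
\int K_y\big(\phi(\theta f_k)\big)\Lambda(dy)\sim a\,(k\theta)^\alpha,\qquad
a=\begin{cases}\big((\alpha-1)\Gamma(\alpha+1)\big)^{-1},&\alpha<2,\\ 1/4,&\alpha=2.\end{cases}
\]
For $\alpha=2$ the left side is $\binom k2\phi(\theta)$. For $\alpha<2$, substitute $z=kuy$ in the first term of \eqref{explicit} and use dominated convergence. The second term contributes $O(\theta^2k^\alpha)=o((k\theta)^\alpha)$.

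Put $l_t=\log\log(1/t)$ and $\lambda=z(l_t/t)^{1/\alpha}/g(t)$, with $z>0$ fixed. By \eqref{g}, $\lambda/\Psi(v_t)\to0$. The times at which $\lambda g(s)$ is below a fixed bound contribute $O(t)$ to $\kappa_t(\lambda)$. Hence
\[
\kappa_t(\lambda)/l_t\longrightarrow az^\alpha/(\alpha+1).
\]
Put $e_t=g(t)\,t^{1/\alpha}l_t^{1-1/\alpha}$. By convexity, for $r>0$,
\[
I_t(re_t)/l_t\longrightarrow\sup_{z>0}\Big(rz-\frac{az^\alpha}{\alpha+1}\Big).
\]
The limit is strictly increasing in $r$, and it equals $1$ at
\[
r_*=\alpha\Big(\frac a{\alpha+1}\Big)^{1/\alpha}(\alpha-1)^{1/\alpha-1}.
\]
Since $\log\log(1/(re_t))\sim l_t$, equation \eqref{xt} gives $x_t\sim r_*e_t$. Now apply Theorem \ref{T3} and use $\Psi(v_t)g(t)=v_t$.
\end{proof}

\begin{remark}
The following measures satisfy \eqref{cdi}, and none of them is covered by Theorem \ref{lt}.
\begin{enumerate}
\item If $\Lambda([0,y])=1/\log(e/y)$, there is no atom at $0$. Nevertheless $N_t$ is asymptotically normal, and $S_t\Rightarrow\mathcal N(0,1)$.
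\item If $\Lambda(dy)$ is proportional to $\log(e/y)\,dy$, then $\Psi(q)$ has order $q\log^2q$. The limit law of $N_t$ is a totally skewed $1$-stable law.
\item If $\Lambda$ is proportional to $\sum_{j\ge1}2^{-j/2}\delta_{2^{-j}}$, then $\Psi(q)$ has order $q^{3/2}$. No affine normalization of $N_t$ has a nondegenerate limit law, but Theorems \ref{T1} and \ref{T3} still apply.
\end{enumerate}
\end{remark}

\end{document}
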